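# Adaptive Normalized Penalty Design for Distributed Convex Optimization Without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents on a fixed connected undirected graph minimize a sum of finite convex, possibly nondifferentiable, functions over the intersection of their private closed convex sets. Zhou, Zeng, and Hong treated this problem with an adaptive distance penalty, whose exactness requires Lagrange multipliers. We use a normalized penalty gradient instead and obtain an adaptive continuous-time algorithm that converges to a single optimal solution whenever one exists. No constraint qualification, error bound, multiplier, global Lipschitz bound, or boundedness of the solution set is assumed. The gains stop changing in finite time, the velocities are bounded, the infeasibility decays exponentially, and the objective error is $o(1/t)$. The algorithm uses a common clock with shrinking slots, ideal sliding modes, and exact zero tests. Some such idealization is unavoidable: no algorithm whose trajectories depend upper semicontinuously on the sets has the same convergence guarantee.**

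***Index Terms*—Adaptive algorithm, constraint qualification, distributed optimization, exact penalty, normalized gradient flow.**

## I. Introduction

In constrained distributed optimization, each agent holds one term of the objective and one constraint set, and the network must agree on a minimizer over the intersection of the sets. When the sets differ, convergence proofs usually need them to overlap well, for instance in an interior point [2], [3]. No agent can check this from its own data.

Penalty methods replace the constraints by forces. Zhou, Zeng, and Hong [1] penalized the distance to each local set and let the agents learn the gains online. Their main result [1, Th. 4.2] asserts convergence to an optimal solution in three cases:

- (a) the costs are convex and globally Lipschitz;
- (b) the costs are strongly convex and the sets have a common interior point;
- (c) the costs are convex quadratics and the sets are compact with a common interior point.

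Later work obtained exponential rates for strongly convex costs [4] and carried adaptive penalties over to resource allocation [5], [6]. Only case (a) is free of a constraint qualification. It rests on an exactness statement of a type refuted by Kundu *et al.* [7], and Example 4.1 below shows that case (a) itself is false.

Without a constraint qualification, the known results need other hypotheses, even in the centralized setting. Primal convergence of augmented Lagrangian and Uzawa methods without multipliers has been proved under level boundedness or strong convexity [8], [9]. Penalty dynamics converge under an error bound or an integrability condition that ties the gain to the geometry of the constraints [10], [11]. In general, small residuals do not imply proximity to a solution [12], and first-order methods face worst-case obstructions [13].

This paper removes all such hypotheses. We give a distributed adaptive algorithm that converges, with finite gains, on every convex problem of the form studied in [1] that has a solution, and we prove convergence rates. The key fact is that the normalized gradient of a quadratic penalty restores exact feasibility in finite time under a persistent disturbance. The admissible size of the disturbance depends only on the dimension, however tangentially the sets meet. To our knowledge, no earlier method that accesses the sets separately converges on this whole class. The result concerns an ideal continuous-time model (Remark 3.1), and we make no claim about discretizations.

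Several ingredients are borrowed. Normalized gradient flows were studied by Cortés [14]. Our Lyapunov function is the mean width used by Manselli and Pucci [15] and by Daniilidis *et al.* [16] to bound the length of descent curves. We also use its Lipschitz dependence on the initial point, which absorbs disturbances. The average tracker is that of Chen, Cao, and Ren [17], with adaptive gains in the spirit of [1]. The final comparison with an exact flow is an almost-orbit argument, as in [18].

Section II collects background, and Section III states the problem and the algorithm. Section IV proves convergence and discusses its limits. Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm. For a closed convex set $\Omega$, $\Pi_\Omega$ is the projection, $d(\cdot,\Omega)$ the distance, and $N_\Omega$ the normal cone. We write $\partial f$ for the subdifferential and $r^+=\max\{r,0\}$. The set $\mathrm{Sgn}(r)$ is $\{r/|r|\}$ for $r\ne0$ and $[-1,1]$ for $r=0$. For $c>0$, $\mathrm{sat}_c(v)=cv/\max\{c,\|v\|\}$. The letter $K$ denotes constants that may depend on the problem and the trajectory, but not on any time variable or time index.

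## II. Preliminaries

An undirected graph on $N$ vertices has weights $a_{ij}=a_{ji}\ge0$ and Laplacian $L$. Vertices $i$ and $j$ are neighbors if $a_{ij}>0$. If the graph is connected, then $\ker L$ is spanned by $1_N$, and by equivalence of norms there is $\kappa>0$ with

$$\sum_{i<j}a_{ij}|e_i-e_j|\ge\kappa\|e\|\quad\text{whenever } 1_N^{\mathrm T}e=0. \tag{1}$$

For a nonempty closed convex set $\Omega$, the function $\frac12d(\cdot,\Omega)^2$ is convex and has the 1-Lipschitz gradient $y-\Pi_\Omega(y)$.

We use two classical results.

*Lemma 2.1 (see [19]):* Let $\mathcal F$ be a bounded upper semicontinuous map with nonempty compact convex values on an open set $O$. Then $\dot\eta\in\mathcal F(\eta)$ has a Carathéodory solution from every point of $O$. Each solution can be continued for all time or until it reaches the boundary of $O$.

*Lemma 2.2 (see [20], [21]):* Let $f$ be a finite convex function on a Euclidean space. Suppose it attains its minimum $f^*$ over a closed convex set $C$, with set of minimizers $X^*$. For $\alpha>0$ and $u(s)\in C$, the inclusion

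$$\dot u\in-\alpha\,\partial f(u)-N_C(u) \tag{2}$$

has a unique solution on $[s,\infty)$. It stays in $C$, satisfies $\|\dot u\|\le\alpha\,d(0,\partial f(u(s)))$, and converges to a point of $X^*$. Moreover, for all $x^*\in X^*$,

$$\frac12\frac{d}{dt}\|u-x^*\|^2\le-\alpha(f(u)-f^*),\qquad f(u(t))-f^*\le\frac{d(u(s),X^*)^2}{2\alpha(t-s)}. \tag{3}$$

## III. Problem Formulation and Algorithm

### A. Problem Formulation

Let $N\ge2$ and $x=(x_1,\dots,x_N)\in\mathbb R^{nN}$. The problem is

$$\min_{x\in C}\ f(x)=\sum_{i=1}^Nf_i(x_i),\qquad C=\Big\{x:\ x_1=\dots=x_N\in\bigcap_{i=1}^N\Omega_i\Big\}, \tag{4}$$

where $f_i$ and $\Omega_i$ are private to agent $i$. Write $f^*$ for the optimal value and $X^*$ for the solution set.

*Assumption 3.1:* The graph is fixed, undirected, and connected.

*Assumption 3.2:* Each $f_i:\mathbb R^n\to\mathbb R$ is convex, each $\Omega_i$ is closed and convex, and $X^*\neq\emptyset$.

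Each of the three cases of [1] implies Assumption 3.2.

### B. Distributed Algorithm

Define the convex penalty

$$Q(x)=\frac12\sum_{i=1}^Nd(x_i,\Omega_i)^2+\frac12x^{\mathrm T}(L\otimes I_n)x.$$

Its gradient $p=\nabla Q$ has the locally computable blocks

$$p_i(x)=x_i-\Pi_{\Omega_i}(x_i)+\sum_{j=1}^Na_{ij}(x_i-x_j)$$

and is Lipschitz with constant $\ell=1+\lambda_{\max}(L)$. Since $C$ is the set of minimizers of $Q$,

$$p(x)=0\iff x\in C,\qquad (x-u)^{\mathrm T}p(x)\ge0\quad\text{for all }u\in C. \tag{5}$$

We want to add a small multiple of $-\partial f$ to a normalized version of $-p$. All agents must use the same normalizing factor, so that the inequality in (5) is preserved. We take

$$\bar z(x)=\frac1N\sum_{i=1}^N\|p_i(x)\|,\qquad\text{for which}\quad \|p_i\|\le N\bar z,\quad \sqrt N\,\bar z\le\|p\|, \tag{6}$$

and let the agents track this quantity. The normalized gradient is undefined on $C$, so each agent switches it off for a short time when its estimate of $\bar z$ reaches zero.

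For $m=0,1,\dots$, call $[m,m+1)$ *epoch* $m$, and divide it into $2^m$ equal half-open *slots*. Let $t_0<t_1<\cdots$ be the starting times of all the slots. Agent $i$ keeps $x_i\in\mathbb R^n$, a scalar $w_i$, and an integer gain $c_i$ that is constant on each epoch. Initially, $x_i(0)$ is arbitrary, $w_i(0)=0$, and $c_i=1$. Its estimate of $\bar z$ is

$$z_i=w_i+\|p_i(x)\|.$$

At time $t_k$, agent $i$ picks any $\xi_i^k\in\partial f_i(x_i(t_k))$. On $[t_k,t_{k+1})$ it follows

$$\begin{cases}\dot x_i=-c_i^{-3}\,\mathrm{sat}_{c_i}(\xi_i^k)-\sigma_i\,\mathrm{sat}_{c_i}\big(p_i(x)/z_i\big),\\[2pt] \dot w_i=-\sum_{j=1}^Na_{ij}c_ic_j\,s_{ij},\qquad s_{ij}=-s_{ji}\in\mathrm{Sgn}(z_i-z_j).\end{cases} \tag{7}$$

Here $\sigma_i(t)=1$ if $z_i>0$ on all of $[t_k,t]$. Otherwise $\sigma_i(t)=0$ and the term it multiplies is omitted. The states $x$ and $w$ are continuous across slots.

At the end of an epoch, agent $i$ adds one to $c_i$ exactly when at least one of the following occurred during that epoch.

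- **R1:** A neighbor had a larger gain.
- **R2:** At some time, $z_i\ne z_j$ for a neighbor $j$, or $\|p_i\|>c_iz_i$.
- **R3:** $z_i$ was positive throughout some slot.
- **R4:** $\|\xi_i^k\|>c_i$ in some slot.

We call (7) together with this rule Algorithm (7), and write $\underline c=\min_ic_i$.

*Lemma 3.1:* Under Assumptions 3.1 and 3.2, Algorithm (7) has a solution on $[0,\infty)$ for every $x(0)$. Every solution satisfies

$$\frac1N\sum_{i=1}^Nz_i=\bar z,\qquad \max_ic_i\le\underline c+N-1,\qquad\|\dot x\|\le\sqrt N(\underline c+N). \tag{8}$$

*Proof:* Fix a slot and the set of agents with $\sigma_i=1$. Lemma 2.1 applies on the open set where their $z_i$ are positive. When the solution reaches its boundary, at least one more agent is switched off for the rest of the slot. This happens at most $N$ times per slot, and bounded intervals contain finitely many slots. Hence solutions exist for all time.

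Antisymmetry of $s_{ij}$ gives $\sum_iw_i=0$, which is the first relation. By R1 and induction, neighboring gains differ by at most one, which gives the second. The third follows from $\|\dot x_i\|\le c_i+1$. ∎

*Remark 3.1:* Agent $i$ receives only $x_j$, $z_j$, and $c_j$ from its neighbors. It needs no Lipschitz constant and does not know $N$. It projects onto its own set only and, as in [1], never projects a subgradient. The idealizations are a common clock with slots of length $2^{-m}$, ideal sliding in the equation for $w$, and exact tests on the $z_i$. The factor $1/z_i$ can be unbounded, as in any normalized flow, but the velocities obey (8).

## IV. Main Results

Assumptions 3.1 and 3.2 are in force throughout this section. The first lemma takes the place of the exactness lemma of [1].

*Lemma 4.1:* There are a constant $\varepsilon>0$, depending only on $nN$, and a 1-Lipschitz function $W:\mathbb R^{nN}\to[0,\infty)$ vanishing on $C$, with the following property. If a locally Lipschitz curve satisfies $\dot x=-q(t)-\gamma(t)p(x)$ with $\gamma(t)\ge0$, then almost everywhere

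$$\frac{d}{dt}W(x(t))\le\|q\|-\varepsilon\gamma\|p(x)\|. \tag{9}$$

The proof is in the Appendix.

Now fix a solution of Algorithm (7). Call an epoch *synchronized* if $z_i=\bar z$ and $\|p_i\|\le c_i\bar z$ hold throughout it for all $i$. In such an epoch all the $\sigma_i$ have a common value $\sigma$, and

$$\dot x=-q-\gamma p(x),\qquad q_i=c_i^{-3}\mathrm{sat}_{c_i}(\xi_i^k),\qquad\|q\|\le\sqrt N\,\underline c^{\,-2}, \tag{10}$$

where $\gamma=1/\bar z$ if $\sigma=1$ and $\gamma=0$ otherwise. Call an epoch *quiet* if no gain is raised at its end.

*Lemma 4.2:* Fix $x^*\in X^*$. A quiet epoch $m$ is synchronized, all its gains have a common value $c$, and $q=c^{-3}\xi^k$, where $\xi^k=(\xi^k_1,\dots,\xi^k_N)$. Each of its slots contains a time at which $x\in C$. On each of its slots $[t_k,t_{k+1})$,

$$\|x(t)-x(t_k)\|+d(x(t),C)\le K2^{-m},\qquad \frac{d}{dt}\|x-x^*\|^2\le K2^{-m}. \tag{11}$$

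*Proof:* The first two sentences follow from the absence of R1–R4, connectedness, (5), and (8). By (6) and (10), $\|\dot x_i\|\le N+1$. Since $x$ visits $C$ in each slot, the first bound in (11) follows.

Because $f$ is finite and convex, there is $\xi^*\in\partial f(x^*)$ with $-\xi^*\in N_C(x^*)$. No constraint qualification is involved, since $N_C$ is the normal cone of the whole feasible set. Hence, for every $x$,

$$f^*-f(x)\le-\xi^{*\mathrm T}(x-x^*)\le\|\xi^*\|\,d(x,C).$$

Using (5) and $\xi^k\in\partial f(x(t_k))$, we obtain

$$\frac12\frac{d}{dt}\|x-x^*\|^2\le c^{-3}\big(f^*-f(x(t_k))\big)+c^{-3}\|\xi^k\|\,\|x-x(t_k)\|.$$

Since $c\ge1$ and $c^{-3}\|\xi^k\|\le\sqrt N$, the second bound follows from the first. ∎

The next lemma shows that the adaptation terminates, whether or not multipliers exist.

*Lemma 4.3:* All but finitely many epochs are quiet.

*Proof:* Suppose not. Then $\sum_ic_i\to\infty$, and so $\underline c\to\infty$ by (8). We show that R2, R3, and R4 eventually cease.

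*Step 1 (R2).* Let $e=(z_i-\bar z)_{i=1}^N$, so that $1_N^{\mathrm T}e=0$. The map $x\mapsto(\|p_i(x)\|)_{i=1}^N$ is $\ell$-Lipschitz. By (1), (7), and (8),

$$\frac12\frac{d}{dt}\|e\|^2\le\ell\|\dot x\|\|e\|-\sum_{i<j}a_{ij}c_ic_j|e_i-e_j|\le\Big(\ell\sqrt N(\underline c+N)-\kappa\underline c^{\,2}\Big)\|e\|.$$

The bracket is at most $-1$ for all large $t$. Thus $e$ reaches zero in finite time and remains there. Once also $\underline c\ge N$, (6) gives $\|p_i\|\le c_i\bar z$. Hence all late epochs are synchronized, and R2 ceases.

*Step 2 (R3).* Consider times so late that all epochs are synchronized and $\underline c^{\,-2}\le\varepsilon/4$. Put $b=\varepsilon\sqrt N/4$. By (6), (9), and (10),

$$\frac{d}{dt}W(x)\le-3b\quad\text{if }\sigma=1,\qquad \frac{d}{dt}W(x)\le b\quad\text{if }\sigma=0.$$

Since $W\ge0$, $\sigma$ cannot equal one forever. So some slot, of length $h$ say, contains a time at which $x\in C$.

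At the first such time $W=0$, and $\sigma=0$ for the rest of the slot. Therefore $W\le bh$ at the end of the slot. The next slot has length at least $h/2$. If $\sigma=1$ throughout it, $W$ would fall by at least $3bh/2>bh$, which is impossible. So the next slot also contains a time at which $x\in C$. By induction every later slot does, and R3 ceases.

*Step 3 (R4).* Fix $x^*\in X^*$ and let $V=(1+\|x-x^*\|^2)^{1/2}$. Over a quiet epoch $m$, $V$ increases by at most $K2^{-m}$, by (11). Over any synchronized epoch, it increases by at most $\sqrt N\,\underline c^{\,-2}$, by (5) and (10).

In the $l$th nonquiet epoch we have $\sum_ic_i\ge l$, and hence $\underline c\ge\max\{1,\ l/N-N\}$. So the sum of $\underline c^{\,-2}$ over the nonquiet epochs is finite. All but finitely many epochs are synchronized, and therefore $x(t)$ is bounded. Finite convex functions have bounded subgradients on bounded sets. Since $\underline c\to\infty$, R4 ceases.

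From some epoch on, gains are raised only through R1, which cannot increase $\max_ic_i$. This contradicts $\underline c\to\infty$. ∎

We can now prove the convergence theorem.

*Theorem 4.1:* Under Assumptions 3.1 and 3.2, every solution of Algorithm (7), from any $x(0)$, has the following properties.

i) There is a finite time $T$ after which all gains equal one constant $c_\infty$. The velocities $\dot x$ and $\dot w$ are bounded on $[0,\infty)$.

ii) After $T$, the agents are exactly feasible and in exact consensus at least once in every slot, and $d(x(t),C)=O(2^{-t})$.

iii) $x(t)$ converges to an optimal solution $x_\infty$ of (4), $w(t)\to0$, and

$$|f(x(t))-f^*|=o(1/t).$$

iv) Suppose in addition that on each bounded subset of $C$ there is $\mu>0$ with $f-f^*\ge\mu\,d(\cdot,X^*)^2$, as holds when $\sum_if_i$ is strongly convex. Then $x(t)\to x_\infty$ exponentially.

*Proof:* By Lemma 4.3, there is an integer $T$ such that all epochs $m\ge T$ are quiet. Parts i) and ii) follow from (7) and Lemma 4.2. By (11), $x(t)$ is bounded.

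Put $\alpha=c_\infty^{-3}$. For $s\ge T$, let $u_s$ solve (2) with $u_s(s)=\Pi_C(x(s))$. By Lemma 2.2, the curves $u_s$ and their velocities are bounded uniformly in $s$. Thus, almost everywhere,

$$\dot u_s=-\alpha\eta-\nu,\qquad\eta\in\partial f(u_s),\quad\nu\in N_C(u_s),$$

with $\eta$ and $\nu$ uniformly bounded. For almost every $t\ge s$, with $t\in[t_k,t_{k+1})$,

$$\frac12\frac{d}{dt}\|x-u_s\|^2=-\alpha(\xi^k-\eta)^{\mathrm T}(x-u_s)-\gamma\,p(x)^{\mathrm T}(x-u_s)+\nu^{\mathrm T}(x-u_s).$$

Monotonicity of $\partial f$ gives $(\xi^k-\eta)^{\mathrm T}(x(t_k)-u_s)\ge0$, so the first term is at most $K\|x-x(t_k)\|$. The second term is nonpositive by (5). The third is at most $\nu^{\mathrm T}(x-\Pi_C(x))\le K\,d(x,C)$. By (11), the sum is at most $K2^{-t}$. Integrating, and using $\|x(s)-u_s(s)\|\le K2^{-s}$, we get

$$\|x(t)-u_s(t)\|\le K2^{-s/2}\qquad\text{for all }t\ge s\ge T. \tag{12}$$

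Each $u_s$ converges to some $u_s^\infty\in X^*$. By (12), all cluster points of $x(t)$ lie within $K2^{-s/2}$ of $u_s^\infty$. Letting $s\to\infty$ shows that there is only one cluster point $x_\infty$, and that it belongs to the closed set $X^*$. Also, $w_i=\bar z-\|p_i\|\to0$.

Take $s=t/2$. Since $f$ is Lipschitz on bounded sets, (3) and (12) give

$$|f(x(t))-f^*|\le K2^{-t/4}+\frac{d\big(\Pi_C(x(t/2)),X^*\big)^2}{\alpha t}.$$

The numerator tends to zero, which proves iii).

For iv), choose $\mu$ for a bounded set containing all the curves $u_s$. The first inequality in (3), applied at each time with $x^*=\Pi_{X^*}(u_s)$, yields $d(u_s(t),X^*)\le Ke^{-\alpha\mu(t-s)}$. The distance from $u_s$ to each point of $X^*$ is nonincreasing, so $\|u_s(t)-u_s^\infty\|\le2d(u_s(t),X^*)$. Together with (12),

$$\|x(t)-x_\infty\|\le K2^{-s/2}+Ke^{-\alpha\mu(t-s)}.$$

Taking $s=t/2$ completes the proof. ∎

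*Remark 4.1:* Estimate (12) says that the network reproduces the centralized projected flow (2) with exponential accuracy, although no agent can project onto $\bigcap_i\Omega_i$. The gain levels required in Steps 1 and 2 depend on the graph and on $n$, but not on the sets. The constant $\varepsilon$ from our proof deteriorates rapidly with $nN$, and the constants in the rates depend on the instance and the trajectory.

The exact tests make Algorithm (7) sensitive to perturbations of the sets. The next result shows that this sensitivity cannot be designed away.

Fix the graph, the costs, and the initial data, and regard an algorithm as assigning a nonempty set of trajectories $x(\cdot)$ to each feasible choice of compact convex sets. Call it *upper semicontinuous* if the following holds: whenever a sequence of such choices converges to another in the Hausdorff distance, any corresponding sequence of trajectories has a subsequence that converges pointwise to a trajectory of the limit instance.

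*Proposition 4.1:* Let $N=2$, $n=3$, $f_1(y)=y_2$, and $f_2=0$. For every upper semicontinuous algorithm, there are intersecting compact convex sets $\Omega_1,\Omega_2$ for which some trajectory does not converge to an optimal solution.

*Proof:* Suppose that all trajectories converge to optimal solutions on all such instances. Let $B=[-1,1]\times[0,1]$ and $\Omega_1=B\times\{0\}$. For a continuous convex $\varphi:B\to[0,1]$ that has a zero, let

$$\Omega_2(\varphi)=\{y:\ (y_1,y_2)\in B,\ \varphi(y_1,y_2)\le y_3\le1\}.$$

Uniform convergence of $\varphi$ implies Hausdorff convergence of $\Omega_2(\varphi)$.

For $k\ge1$, set $l_k(y_1)=1-2^{-k-2}(3+(-1)^ky_1)$. Then $0\le l_k\le l_{k+1}\le1$ on $[-1,1]$. Starting from $\beta_1=1$, we choose weights $\beta_k>0$ inductively and put

$$\varphi_k=\max_{j\le k}\ \beta_j\,(l_j(y_1)-y_2)^+.$$

The instance defined by $\varphi_k$ has the unique solution $y^k=((-1)^k,\,1-2^{-k},\,0)$.

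There is $\delta_k>0$ such that, whenever $\sup|\varphi-\varphi_k|\le\delta_k$, every trajectory for $\varphi$ satisfies $\|x_1(t)-y^k\|<1/2$ at some $t\ge k$. Otherwise, upper semicontinuity would give a trajectory for $\varphi_k$ with $\|x_1(t)-y^k\|\ge1/2$ for all $t\ge k$. Choose $\beta_{k+1}=\min\{\beta_k,\delta_k\}$.

The function $\varphi=\sup_k\varphi_k$ is convex and Lipschitz, vanishes for $y_2=1$, and satisfies $0\le\varphi-\varphi_k\le\delta_k$ for all $k$. Along any trajectory for $\varphi$, the first coordinate of $x_1$ is therefore above $1/2$ at arbitrarily late times and below $-1/2$ at arbitrarily late times. This is a contradiction. ∎

We close with an explicit instance that separates Theorem 4.1 from [1, Th. 4.2].

*Example 4.1:* Take two connected agents with $n=3$, $f_1(y)=y_2$, $f_2=0$, and

$$\Omega_1=\{y:\ y_2^2\le y_1y_3,\ y_1\ge0,\ y_3\ge0\},\qquad\Omega_2=\{y:\ y_3=0\}.$$

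The intersection is the ray $\{(y_1,0,0):y_1\ge0\}$, and all its points are optimal. Case (a) of [1] applies. By Theorem 4.1, Algorithm (7) converges to a point of this ray with finite gains.

With $\mathcal L=L\otimes I_n$ and $c_i(0)>0$, the algorithm of [1] is

$$\dot x\in-\partial_x\Big(f(x)+\sum_ic_id(x_i,\Omega_i)\Big)-\mathcal Lx-\mathcal L\lambda,\qquad\dot\lambda=\mathcal Lx,\qquad\dot c_i=d(x_i,\Omega_i).$$

We claim that its $x(t)$ is unbounded for every initial condition. For any $u=(y,y)$, convexity gives

$$\frac12\frac{d}{dt}\big(\|x-u\|^2+\|\lambda\|^2+\|c\|^2\big)\le f(u)-f(x)+\sum_ic_i\,d(y,\Omega_i). \tag{13}$$

Suppose $x(t)$ is bounded. Taking $y=0$ gives $\|c(t)\|\le K\sqrt{1+t}$. Fix $M$ with $-M-f(x(t))\le-1$ for all $t$. For $\tau\ge1$, take

$$y=(\tau^{3/4},\,-M,\,M^2\tau^{-3/4})\in\Omega_1,\qquad\text{so that}\quad d(y,\Omega_2)=M^2\tau^{-3/4}.$$

Integrate (13) over $[0,\tau]$. The terms $\|u\|^2$ cancel on the left, so the left side is at least $-K(1+\|u\|)\ge-K\tau^{3/4}$. The right side is at most $-\tau+K\tau^{3/4}$. This is impossible for large $\tau$, which proves the claim. The example does not concern cases (b) and (c) of [1].

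## V. Conclusion

On a fixed connected undirected graph, with finite convex costs and closed convex sets, the existence of a solution is enough for an adaptive distributed algorithm to converge to one with finite gains and bounded velocities. Normalization makes the penalty exact regardless of how the sets intersect, and the objective error is $o(1/t)$. The guarantee belongs to an ideal continuous-time model, and Proposition 4.1 excludes it for upper semicontinuous algorithms. Directed and time-varying graphs are not treated here.

## Appendix
## Proof of Lemma 4.1

Put $D=nN$, and let $S_\tau$, $\tau\ge0$, be the flow of $\dot x=-p(x)$. Since $p$ is Lipschitz and monotone, $S_\tau$ is globally defined and nonexpansive. It fixes each point of $C$, so all orbits are bounded. Let $\omega$ be the uniform probability measure on the unit sphere of $\mathbb R^D$, and define

$$W(x)=\int\sup_{\tau\ge0}\theta^{\mathrm T}S_\tau x\ d\omega(\theta).$$

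Nonexpansiveness makes $W$ 1-Lipschitz. Since $\int\theta\,d\omega=0$, we have $W\ge0$ everywhere and $W=0$ on $C$.

We first prove that, for some $\varepsilon=\varepsilon(D)>0$,

$$W(S_sx)\le W(x)-\varepsilon\|S_sx-x\|\qquad\text{for all $x$ and all } s\ge0. \tag{14}$$

This is trivial for $x\in C$, so let $x\notin C$ and write $v_\tau=S_\tau x-x$. For $0\le s\le\tau$, convexity of $Q$ and its decrease along the flow give

$$\frac12\frac{d}{ds}\|S_sx-S_\tau x\|^2=p(S_sx)^{\mathrm T}(S_\tau x-S_sx)\le Q(S_\tau x)-Q(S_sx)\le0.$$

Hence $\|v_\tau-v_s\|\le\|v_\tau\|$. Expanding the square, we obtain

$$v_s^{\mathrm T}v_\tau\ge\tfrac12\|v_s\|^2,\qquad\|v_\tau\|\ge\tfrac12\|v_s\|\qquad(0\le s\le\tau). \tag{15}$$

Let $U=\{v_\tau/\|v_\tau\|:v_\tau\neq0\}$. By (15), its elements have pairwise nonnegative inner products. By Carathéodory's theorem, each point of its convex hull is a convex combination of at most $D+1$ of them. Such a point has squared norm at least the sum of the squared coefficients, and hence at least $1/(D+1)$.

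Let $g$ be the point of least norm in the closed convex hull of $U$. Put $\zeta=g/\|g\|$ and $\rho=1/(2\sqrt{D+1})$. Then $\zeta^{\mathrm T}v\ge\|g\|\ge2\rho$ for every $v\in U$. For every $\theta$ in the spherical cap $\Theta=\{\theta:\|\theta\|=1,\ \|\theta+\zeta\|\le\rho\}$, it follows that $\theta^{\mathrm T}v_\tau\le-\rho\|v_\tau\|$ for all $\tau$. By (15), for these $\theta$,

$$\sup_{\tau\ge s}\theta^{\mathrm T}S_\tau x\le\theta^{\mathrm T}x-\frac\rho2\|v_s\|\le\sup_{\tau\ge0}\theta^{\mathrm T}S_\tau x-\frac\rho2\|v_s\|.$$

For every other $\theta$, the supremum over $\tau\ge s$ is at most the supremum over $\tau\ge0$. Integration proves (14) with $\varepsilon=\rho\,\omega(\Theta)/2$, which is positive and depends only on $D$.

Now let $x(\cdot)$ be as in the lemma. At almost every $t$, both $x$ and $W\circ x$ are differentiable and the differential equation holds. At such a time, as $h\downarrow0$,

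$$x(t+h)=S_{\gamma h}x(t)-hq+o(h),\qquad\|S_{\gamma h}x(t)-x(t)\|=h\gamma\|p(x(t))\|+o(h).$$

The Lipschitz property of $W$ and (14) give

$$W(x(t+h))\le W(x(t))-\varepsilon h\gamma\|p(x(t))\|+h\|q\|+o(h).$$

Dividing by $h$ and letting $h\downarrow0$ yields (9). ∎
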